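# One Extra Score Breaks Reconstruction Hardness in Multiparty Minimax Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative adversarial network (GAN) can be trained on secret-shared data at moderate cost by publishing the generator and hiding all or part of the discriminator. Nguyen, Ren, Nie and Trieu argue that three private layers make data reconstruction hard, because deep networks are hard to learn. We prove that an attacker does not need to learn the network.

Our attacker is a semi-honest server that sees the batch indices and, for one generated sample per iteration, its input gradient and its score before and after the update. We assume that the discriminator's gradients are bounded and change little during the attack, as they do at a small learning rate. The reconstruction error is then controlled by the Fréchet distance between real and generated gradient features. This holds for every discriminator with a dense first layer, whatever its depth, width and weights. With an accurate generator, the server recovers almost all records with non-negligible input gradient in polynomial time, using a number of epochs logarithmic in the dataset size. If the last layers are public, the generator need not be accurate. Finally, we give a discriminator for which withholding the score before the update protects almost all records.

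**Keywords:** secure machine learning, minimax training, data reconstruction, Fréchet distance

## 1 Introduction

**Background.** Multiparty computation (MPC) is too expensive for most generative training, so it is tempting to protect only part of the computation. Nguyen et al. [1] propose two such protocols. Both publish the generator. Protocol P1 hides the whole discriminator, and P2 hides its first three layers.

Their argument for P2 considers an attacker who first learns the private layers and then inverts a gradient. Worst-case hardness of learning [2] obstructs the first step, but says nothing about attacks that skip it. We therefore ask:

*Can the secrecy of a network protect its training data while the network gives feedback to a public generator?*

**Problem formulation.** We use the training loop of [1, Fig. 3].

*Training protocol:* The records are $x_1,\dots,x_N\in\mathbb R^d$. The discriminator is $D_\theta=\sigma(f_\theta)$, where $\sigma$ is the sigmoid and $\theta\in\mathbb R^P$. We call $r_\theta(x)=-\log D_\theta(x)$ the *score* of $x$.

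Iteration $t$ draws $b$ generated samples, or *fakes*, by applying $G_t$ to fresh latents. Independently, it draws a list $I_t$ of $b$ independent uniform indices. The update is

$$\theta_{t+1}=\theta_t-\frac{\alpha}{b}\Big(\sum_{i\in I_t}\nabla_\theta r_{\theta_t}(x_i)+\xi_t\Big),\tag{1}$$

where $\xi_t$ sums the gradients of $-\log(1-D_{\theta_t})$ over the fakes. The generator is then updated from the input gradients $\nabla_x r_{\theta_{t+1}}$ at the same fakes.

*Threat model:* The server follows the protocol. It knows $\alpha$, the generators, the fakes, and the indices of the shares it processes. We distinguish three views.

| View | Opened in iteration $t$ |
|---|---|
| P1 | $r_{\theta_{t+1}}$ and $\nabla_x r_{\theta_{t+1}}$ at the fakes |
| P1⁺ | the above, and $r_{\theta_t}(\tilde x_t)$ for the first fake $\tilde x_t$ |
| P2 | the above, and $r_{\theta_t}(x_i)$ for $i\in I_t$ |

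The first view is the one analyzed in [1, Sec. 4.3]. The second adds one discriminator output on a generated input, a kind of value that the threat model of [1] allows to be public. Protocol P2 reveals at least the third view, however many layers are private, because its final layers run in the clear.

*Reconstruction:* In [1], recovering one record violates hardness. We give the attacker the whole transcript, as in [1, Sec. 4.1], and ask for much more.

**Definition 1.1.** A view is *$(\epsilon,\delta)$-broken* if a polynomial-time algorithm, with probability at least $1-\delta$, outputs points with $\|\hat x_i-x_i\|\le\epsilon$ for all but $\delta N$ indices $i$.

**Contributions.** We prove three results.

1. **An attack for arbitrary private discriminators** (Theorem 1). In P1⁺, the error is controlled by the Fréchet distance between real and generated gradient features. Depth and width do not appear in the bound. For an accurate generator and non-vanishing input gradients, P1⁺ and P2 are broken in $O(N\log N)$ iterations, with other parameters fixed (Corollary 1). This refutes the general hardness claim for P2.
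2. **An attack on P2 with an inaccurate generator** (Theorem 2). The real and generated features need only have comparable covariances. A variant for accurate generators handles batch size one.
3. **Necessity of the extra score** (Theorem 3). For one discriminator, P1⁺ reveals almost every record and P1 reveals almost none.

**Difference from learning the discriminator.** The change in a fake's score is approximately an inner product between its gradient and the batch gradient. Squaring this number creates a cross term for each pair of records in the batch. When the generator is accurate, these terms determine the records' centered gradients up to a rotation. The input gradients, which the generator needs, supply known values of a linear function of those gradients. That is enough to read off the records.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $[a_i]$ has columns $a_1,\dots,a_N$, and $M_+$ is the positive part of a symmetric matrix $M$. We put $\bar x=(x,1)$ and $J=I-\mathbf 1\mathbf 1^\top/N$. The symbol $\lesssim$ hides an absolute constant.

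## 2 Related Work

### 2.1 Reconstruction from Weights or Gradients

The gradient of a dense first layer reveals a single input [3, 4]. Wang, Lee and Lei [5] recover a batch from a parameter gradient at specially chosen weights. Guarantees from trained weights cover infinitely wide networks [6] and random feature models [7, 8]. All of these attacks see parameters or parameter gradients. Our attacker sees neither.

### 2.2 Reconstruction with Hidden Weights

The closest attack is Updates-Leak [9]. It compares outputs on a fixed probe set before and after an update, and decodes the difference using shadow models. We owe it the idea of using such differences. Its evidence is empirical. Barzilai et al. [10] prove that queries suffice to reconstruct the training data of kernel methods. In our setting the kernel itself is secret, and every probe is a fresh random sample.

Attacks on split learning either hijack training [11] or fit a surrogate to auxiliary data [12], and are evaluated empirically. We know of no earlier polynomial-time guarantee for a passive attacker against a general hidden network.

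### 2.3 Tools

Reading loss changes as gradient inner products is the basis of TracIn [13]. Liu, Giannella and Kargupta [14] undo a secret rotation of data by matching covariances with a known sample. The Fréchet formula [15] underlies the FID score [16], and its description as an optimal alignment is classical [17]. Inequality (6) is due to Ge, Jin and Zheng [18], and we include its proof. Section 5 uses a stability recursion in the style of [19].

## 3 Proposed Attacks

### 3.1 Gradient Features and Labels

The server watches $T$ consecutive iterations, which may begin at any point of training. We number them from $0$ and condition on the dataset and the starting state $(\theta_0,G_0)$. Let $q$ be the output distribution of $G_0$.

The *gradient feature* of $x$ is $\varphi(x)=\nabla_\theta r_{\theta_0}(x)$, and $\varphi_i=\varphi(x_i)$. Let $\mu,\Sigma$ be the mean and covariance of $\varphi$ under $q$. Let $\mu_X,\Sigma_X$ be those over the records. With $F=[\varphi_i]J/\sqrt N$, we have $\Sigma_X=FF^\top$. The squared Fréchet distance is

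$$\mathrm{FD}=\|\mu-\mu_X\|^2+\operatorname{tr}\big(\Sigma+\Sigma_X-2(\Sigma^{1/2}\Sigma_X\Sigma^{1/2})^{1/2}\big).$$

A *label* $\psi_\theta(x)\in\mathbb R^k$ is an efficiently computable function of $x$, $r_\theta(x)$ and $\nabla_xr_\theta(x)$. The server can therefore label its fakes. We write $\psi=\psi_{\theta_0}$. Our main example, treated as a vector of length $k=d(d+1)$, is

$$\psi_\theta(x)=\nabla_x r_\theta(x)\,\bar x^\top.\tag{2}$$

The attacks estimate the moments

$$m=\mathbb E_q\psi,\qquad u=F^\top\mu,\qquad C=\operatorname{Cov}_q(\psi,\varphi)F,\qquad H=F^\top\Sigma F.$$

They return labels $\hat\psi_i$ for the records, with error

$$\mathrm{err}=\Big(\frac1N\sum_i\|\hat\psi_i-\psi(x_i)\|^2\Big)^{1/2}.$$

### 3.2 Attack 1: Private Discriminator

This attack uses the view P1⁺, a batch size $b\ge2$ and a parameter $\rho\in(0,1]$. Let $i_t,j_t$ be the first two entries of $I_t$. Put $v_i=\sqrt N J\mathbf e_i$, where $\mathbf e_i$ is a standard basis vector.

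**I. Observation.** In each iteration, record

$$o_t=\frac b\alpha\big(r_{\theta_t}(\tilde x_t)-r_{\theta_{t+1}}(\tilde x_t)\big),\qquad \tilde\psi_t=\psi_{\theta_{t+1}}(\tilde x_t).$$

**II. Estimation.** Let $\hat m=\frac1T\sum_t\tilde\psi_t$. Let $\hat u$ be the projection of $\frac1T\sum_to_tv_{i_t}$ onto the ball of radius $L^2$, where $L$ is the norm bound in Definition 4.1. Compute

$$\hat C=\frac1T\sum_to_t\tilde\psi_tv_{i_t}^\top-\hat m\hat u^\top,\qquad 
\hat H=\frac1{4T}\sum_to_t^2\big(v_{i_t}v_{j_t}^\top+v_{j_t}v_{i_t}^\top\big)-\hat u\hat u^\top.$$

**III. Alignment.** Output

$$[\hat\psi_i]=\hat m\mathbf 1^\top+\sqrt N\,\hat C(\hat H_++\rho^2I)^{-1/2}.$$

### 3.3 Attack 2: Partially Private Discriminator

In P2 the records also serve as probes. For $t=1,4,7,\dots$ with $t+1<T$, put

$$o'_t=\frac b\alpha\big(r_{\theta_{t-1}}(x_{i_{t-1}})-r_{\theta_{t+1}}(x_{i_{t-1}})\big).$$

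The server knows this value whenever $i_{t+1}=i_{t-1}$. Let $\hat S$ be the average, over all these $t$, of

$$N^{3/2}\,\mathbb 1\{i_{t+1}=i_{t-1}\}\;o'_t\,v_{i_t}\mathbf e_{i_{t-1}}^\top.$$

There are two variants.

**(a)** For $b\ge2$, let $\hat Y$ be the projection of $\hat S-\hat u\mathbf 1^\top/\sqrt N$ onto the Frobenius ball of radius $2L^2$. Output $\hat m\mathbf 1^\top+\sqrt N\,\hat C(\hat H_++\rho^2I)^{-1}\hat Y$.

**(b)** For $b\ge1$, let $\hat\Gamma$ be the symmetric part of $\hat SJ$. Output $\hat m\mathbf 1^\top+\sqrt N\,\hat C(\hat\Gamma_++\rho I)^{-1}$.

Both attacks take time polynomial in $T$, $N$, $d$ and $k$.

## 4 Reconstruction Guarantees

We first state our assumption on the run and show that labels determine records. We then analyze the two attacks.

### 4.1 Threat Model

Arithmetic is exact. Gradients are those computed by back-propagation. We assume that they integrate to score differences along parameter segments, as they do for smooth and (leaky) ReLU networks. Put $\Phi_\theta=(\nabla_\theta r_\theta,\psi_\theta)$.

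**Definition 4.1.** Let $L\ge1$. The run is *$(L,\omega)$-stable* if its iterates stay in a fixed convex set $\Theta$ and a fixed family $\mathcal G$ of generators, and the following hold.

1. For $\theta\in\Theta$, both components of $\Phi_\theta$ have norm at most $L$ at all records and all outputs of $\mathcal G$. Also $\|\xi_t\|\le bL$.
2. The features and labels vary by at most $\omega$ in mean square:

$$\frac1N\sum_i\sup_{\theta\in\Theta}\|\Phi_\theta(x_i)-\Phi_{\theta_0}(x_i)\|^2\le\omega^2,\qquad
\mathbb E_z\sup_{\theta\in\Theta,\,G\in\mathcal G}\|\Phi_\theta(G(z))-\Phi_{\theta_0}(G_0(z))\|^2\le\omega^2.$$

A small learning rate gives stability.

**Proposition 1.** Suppose that each generator output moves by at most $K\alpha$ per iteration. Put $R=(2L+K)\alpha T$, and suppose that the bounds in item 1 hold within distance $R$ of the starting state. Suppose also that $\Phi$ is $K$-Lipschitz within distance $R$ of $(\theta_0,x)$, for all $x$ except a fraction $\pi$ of the records and a set of $q$-measure $\pi$. Then the run is stable with $\omega^2=K^2R^2+8L^2\pi$.

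*Proof.* By (1), the parameters move by at most $2L\alpha T$. Generator outputs move by at most $K\alpha T$. Take the corresponding balls as $\Theta$ and $\mathcal G$. The squared change of $\Phi$ is at most $K^2R^2$ at ordinary points and at most $8L^2$ at exceptional ones. ∎

**Remarks.** For smooth networks, $\pi=0$. For ReLU networks, $\pi$ counts the points at which a pre-activation can change sign within distance $R$. Its expectation is $O(R)$ if the biases are drawn independently with bounded densities. In either case, polynomial bounds on these constants make an inverse-polynomial learning rate sufficient.

### 4.2 Connection between Labels and Records

The first layer is *dense* if $f_\theta$ depends on $x$ and on trained parameters $(W,w)$ only through $Wx+w$. The rest of the network is arbitrary. Let $W_0$ be the value of $W$ at $\theta_0$, and put $g(x)=\nabla_xr_{\theta_0}(x)$.

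**Proposition 2.** Let the first layer be dense, and use the label (2). Then $\psi=A\varphi$ for a matrix $A$ with $\|A\|=\|W_0\|$.

Moreover, let an estimate $[\hat M,\hat g]$, with last column $\hat g$, be within Frobenius distance $\tau\le\|g(x)\|/2$ of $\psi(x)$. Then $\hat x=\hat M^\top\hat g/\|\hat g\|^2$ satisfies

$$\|\hat x-x\|\le 2\tau\|\bar x\|/\|g(x)\|.$$

*Proof.* Let $\delta_x$ be the gradient of the score with respect to $Wx+w$. The $(W,w)$ block of $\varphi(x)$ is $\delta_x\bar x^\top$, and $g(x)=W_0^\top\delta_x$. Let $A$ extract this block and multiply it by $W_0^\top$.

Next, $\hat M-\hat gx^\top=([\hat M,\hat g]-\psi(x))[I,-x]^\top$ has norm at most $\tau\|\bar x\|$. The claim follows from $\hat x-x=(\hat M-\hat gx^\top)^\top\hat g/\|\hat g\|^2$ and $\|\hat g\|\ge\|g(x)\|/2$. ∎

The server knows neither $A$ nor $\varphi$. The analysis uses only the existence of $A$.

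### 4.3 Reconstruction under a Public Generator

Define

$$\Delta_\rho^2=\min\Big\{\mathrm{FD}+2N\rho,\;\;\|\mu-\mu_X\|^2+\sqrt{2k}\big(\|\Sigma-\Sigma_X\|_F+L\sqrt{2\rho}\big)\Big\}.$$

**Theorem 1.** Consider any discriminator, dataset, generator and label. Let the run be $(L,\omega)$-stable, with $b\ge2$ and $T\ge N\log 2N$. For any matrix $A$ and vector $a$, let $e_q$ and $e_X$ be the root mean square norms of $e=\psi-A\varphi-a$ under $q$ and over the records. Then Attack 1 satisfies

$$\mathbb E\,\mathrm{err}\le\|A\|\Delta_\rho+e_q+e_X+c\,\frac{b^2L^7}{\rho^3}\Big(\omega+\sqrt{\frac{N\log 2N}{T}}\Big),\tag{3}$$

where $c$ is an absolute constant.

For a dense first layer, Proposition 2 gives $e_q=e_X=0$. Taking $\rho$ small, and then $\omega$ small and $T$ large, yields

$$\mathbb E\,\mathrm{err}\le\|W_0\|\sqrt{\mathrm{FD}}+o(1).$$

Thus the formula used to measure generation quality also bounds the attacker's error. The proof has a statistical part and an algebraic part. Both use Bessel's inequality in the form

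$$\mathbb E\,vv^\top\preceq I\quad\Longrightarrow\quad\|\mathbb E\,yv^\top\|_F^2\le\mathbb E\|y\|^2,\tag{4}$$

which follows by applying Cauchy–Schwarz to each row.

**Proposition 3.** Under the hypotheses of Theorem 1, put $\eta=b^2L^4\big(\omega+\sqrt{N\log(2N)/T}\big)$. Each of $\|\hat m-m\|$, $\|\hat u-u\|$, $\|\hat C-C\|_F$ and $\|\hat H-H\|$ has expectation $\lesssim\eta$.

*Proof.* We first work conditionally on the history before iteration $t$. Let $\bar\varphi_t$ be the average of $\nabla_\theta r_\theta(\tilde x_t)$ over the segment from $\theta_t$ to $\theta_{t+1}$. By (1),

$$o_t=\big\langle\bar\varphi_t,\;\nabla_\theta r_{\theta_t}(x_{i_t})+\nabla_\theta r_{\theta_t}(x_{j_t})+\zeta_t\big\rangle,$$

where $\zeta_t$ collects $\xi_t$ and the other $b-2$ real gradients. Write $\tilde x_t=G_t(z_t)$ and $y_t=G_0(z_t)$, so that $y_t\sim q$. Define the ideal observation

$$o_t^\circ=\langle\varphi(y_t),\;\varphi_{i_t}+\varphi_{j_t}+\zeta_t\rangle.$$

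Both observations are at most $2bL^2$ in absolute value. By stability, $o_t-o_t^\circ$ has root mean square at most $2bL\omega+2L\omega$, and $\tilde\psi_t-\psi(y_t)$ has root mean square at most $\omega$.

*Ideal means.* The indices $i_t,j_t$ are independent of each other and of $(y_t,\zeta_t)$. A uniform index $i$ satisfies

$$\mathbb E v_i=0,\qquad\mathbb E v_iv_i^\top=J,\qquad\mathbb E\varphi_iv_i^\top=F.$$

Consequently,

$$\mathbb E[o_t^\circ v_{i_t}\mid y_t,\zeta_t]=F^\top\varphi(y_t),\qquad
\mathbb E[(o_t^\circ)^2v_{i_t}v_{j_t}^\top\mid y_t,\zeta_t]=2F^\top\varphi(y_t)\varphi(y_t)^\top F.$$

For the second identity, expand the square. Every term that does not involve both indices is cancelled by $\mathbb E v_i=0$. The ideal summands of the four averages in step II therefore have means

$$m,\qquad u,\qquad\mathbb E_q[\psi\varphi^\top]F,\qquad F^\top\mathbb E_q[\varphi\varphi^\top]F.$$

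*Bias.* Apply (4) with $v=v_{i_t}$ and with $v=v_{i_t}\otimes v_{j_t}$. The conditional means of the actual summands differ from these four means by $\lesssim\omega$, $bL\omega$, $bL^2\omega$ and $b^2L^3\omega$ in Frobenius norm.

*Fluctuation.* Subtracting conditional means leaves martingale differences. By orthogonality, the first three averages fluctuate by $\lesssim bL^3\sqrt{N/T}$ in root mean square.

For the fourth average we use the matrix Freedman inequality [20]. It concerns a symmetric $N\times N$ martingale $M$ starting at zero, with increments of norm at most $R$ and predictable quadratic variation of norm at most $V$. It states that

$$\Pr[\|M\|\ge s]\le2N\exp\big(-s^2/(2V+2Rs/3)\big).$$

Since $\|v_i\|^2\le N$, we can take $R\lesssim b^2L^4N$. Since

$$(v_iv_j^\top+v_jv_i^\top)^2\preceq2N(v_iv_i^\top+v_jv_j^\top),$$

we can take $V\lesssim b^4L^8NT$. Integrating the tail and using $T\ge N\log2N$ gives $\mathbb E\|M\|/T\lesssim\eta$.

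*Centering.* Projection does not increase the error of $\hat u$, because $\|u\|\le L^2$. Hence $\mathbb E\|\hat u-u\|\lesssim\eta/L^2$. We also have $\mathbb E\|\hat m-m\|\le\omega+L/\sqrt T\lesssim\eta/L^2$. As $\|\hat u\|\le L^2$ and $\|\hat m\|\le L$, the products $\hat m\hat u^\top$ and $\hat u\hat u^\top$ have expected error $\lesssim\eta$. ∎

**Proposition 4.** Let $\tilde F=\Sigma F(H+\rho^2I)^{-1/2}$. Every $A\in\mathbb R^{k\times P}$ satisfies

$$\|A(\tilde F-F)\|_F^2+\|A(\mu-\mu_X)\|^2\le\|A\|^2\Delta_\rho^2.$$

*Proof.* Put

$$U=\begin{pmatrix}\Sigma^{1/2}&0\\0&\sqrt\rho\,I_N\end{pmatrix},\qquad F_1=\begin{pmatrix}F\\ \sqrt\rho\,I_N\end{pmatrix},\qquad O_1=UF_1(H+\rho^2I)^{-1/2}.$$

The columns of $O_1$ are orthonormal, since $F_1^\top U^2F_1=H+\rho^2I$. Extend them to an orthogonal matrix $O$. Let $V=UO$, and pad $F_1$ with zero columns to a square matrix $B$. Then

$$V^\top B=\operatorname{diag}\big((H+\rho^2I)^{1/2},\,0\big)\succeq0.\tag{5}$$

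The upper left $P\times N$ block of $E=V-B$ is $\tilde F-F$. By (5),

$$\|E\|_F^2=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma_X+2N\rho-2\operatorname{tr}(H+\rho^2I)^{1/2}.$$

The matrices $H$ and $\Sigma^{1/2}\Sigma_X\Sigma^{1/2}$ have the same nonzero eigenvalues. Hence $\|E\|_F^2+\|\mu-\mu_X\|^2\le\mathrm{FD}+2N\rho$, which gives the first bound.

For the second bound, put $E'=V+B$. By (5), $E'^\top E$ is symmetric and $E'^\top E'\succeq E^\top E$. Since $VV^\top-BB^\top=\frac12(E'E^\top+EE'^\top)$,

$$\|VV^\top-BB^\top\|_F^2=\tfrac12\operatorname{tr}(E'^\top E'E^\top E)+\tfrac12\|E'^\top E\|_F^2\ge\tfrac12\|EE^\top\|_F^2.\tag{6}$$

The matrix on the left has diagonal blocks $\Sigma-\Sigma_X$ and $0$, and off-diagonal blocks $-\sqrt\rho F$ and its transpose. As $\|F\|_F\le L$, its Frobenius norm is at most $\|\Sigma-\Sigma_X\|_F+L\sqrt{2\rho}$. Finally,

$$\|A(\tilde F-F)\|_F^2\le\|[A,0]E\|_F^2\le\|A^\top A\|_F\|EE^\top\|_F\le\sqrt k\,\|A\|^2\|EE^\top\|_F.$$

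Combining this with (6) gives the second bound. ∎

*Proof of Theorem 1.* With exact moments, the output divided by $\sqrt N$ would be

$$Z=m\mathbf 1^\top/\sqrt N+C(H+\rho^2I)^{-1/2}.$$

Put $h=(H+\rho^2I)^{-1/2}F^\top(\varphi-\mu)+\mathbf 1/\sqrt N$. Under $q$, its first term is centered, is orthogonal to $\mathbf 1$, and has covariance at most $I$. Thus $\mathbb E_qhh^\top\preceq I$. Substituting $\psi=A\varphi+a+e$ gives

$$Z-\frac{[\psi(x_i)]}{\sqrt N}=A(\tilde F-F)+\frac{A(\mu-\mu_X)\mathbf 1^\top}{\sqrt N}+\mathbb E_q[eh^\top]-\frac{[e(x_i)]}{\sqrt N}.$$

The first two terms are orthogonal, because $(\tilde F-F)\mathbf 1=0$. By Proposition 4 and (4), the right side has Frobenius norm at most $\|A\|\Delta_\rho+e_q+e_X$.

It remains to replace the moments by their estimates. For $M,M'\succeq\rho^2I$, the formula $M^{-1/2}=\frac1\pi\int_0^\infty(M+sI)^{-1}s^{-1/2}\,ds$ and the resolvent identity give

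$$\|M^{-1/2}-M'^{-1/2}\|\le\|M-M'\|/(2\rho^3).$$

Also $\|\hat H_+-H\|\le2\|\hat H-H\|$, because $H\succeq0$, and $\|C\|_F\le L^3$. The normalized output therefore differs from $Z$ by at most

$$\|\hat m-m\|+\|\hat C-C\|_F/\rho+L^3\|\hat H-H\|/\rho^3.$$

Proposition 3 bounds the expectation of this quantity by the last term of (3). ∎

The threat model of [1] lets the generator match the data distribution exactly. An approximate match is enough.

**Corollary 1.** Let the records be independent samples from a distribution $p$. Let the first layer be dense and $b\ge2$. Allow $(\theta_0,G_0)$ to depend on the records, with $\theta_0$ in a finite set $\Theta_0$ fixed in advance. Suppose that $L$ bounds $\|W_0\|$, and also bounds $\|\bar x\|$ and $\|\nabla_\theta r_\theta(x)\|$ on $\Theta_0\times\operatorname{supp}p$.

For $\epsilon,\delta,\gamma\in(0,1)$ there is a number $Q=\operatorname{poly}(d,b,L,1/\epsilon,1/\delta,1/\gamma)$ with the following property. Suppose that the run is $(L,1/Q)$-stable and

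$$d_{\mathrm{TV}}(p,q)\le1/Q,\qquad N\ge Q\log(2|\Theta_0|),\qquad T\ge QN\log2N.$$

Then, with probability at least $1-\delta$, the server in P1⁺ recovers to accuracy $\epsilon$ all but $\delta N$ of the records with $\|g(x_i)\|\ge\gamma$. If all records satisfy this gradient bound, P1⁺ and P2 are $(\epsilon,\delta)$-broken.

*Proof.* Consider the average of $N$ independent, identically distributed vectors of norm at most $B$. Its expected distance from the mean is at most $B/\sqrt N$. By McDiarmid's inequality, the distance exceeds $B(1+\sqrt{2s})/\sqrt N$ with probability at most $e^{-s}$.

Apply this to $\varphi$ and $\varphi\varphi^\top$ for every element of $\Theta_0$, and then pass from $p$ to $q$. With probability at least $1-\delta/2$,

$$\|\mu-\mu_X\|\le L\nu,\qquad\|\Sigma-\Sigma_X\|_F\le3L^2\nu,\qquad\nu=\frac{1+\sqrt{2\log(4|\Theta_0|/\delta)}}{\sqrt N}+\frac2Q.\tag{7}$$

Put $\tau=\gamma\epsilon/(2L)$. Use the matrix $A$ of Proposition 2 and the second expression in $\Delta_\rho$. Choose $1/\rho$, and then $Q$, polynomially large so that (3) is at most $\tau\delta^{3/2}/2$.

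By Markov's inequality, $\mathrm{err}\le\tau\sqrt\delta$ except with probability $\delta/2$. In that case at most $\delta N$ labels have error above $\tau$. Proposition 2 decodes every other record with $\|g(x_i)\|\ge\gamma$. ∎

**Remarks.**

1. If $\theta_0$ is independent of the data, we may condition on it and take $|\Theta_0|=1$. For trained 64-bit weights, $\log|\Theta_0|\le64P$.
2. The dependence of $T$ on $N$ is optimal up to the logarithm, since it takes $\Omega(N/b)$ iterations to use most records once.
3. The quantity $g$ is the generator's training signal. Suppressing it also suppresses the feedback from which the generator learns.
4. For a convolutional first layer, take $\psi(x)=x$. Theorem 1 then compares the server with every affine decoder that is given the hidden per-example gradients.
5. Random reshuffling does not stop Attack 1. Use only the batches within the first $\beta N$ draws of each epoch, where $b/N\le\beta\le1/2$. Given the past, such a batch can be coupled with an independent uniform batch so that they differ with probability at most $b\beta$. Each ordered pair $(i_t,j_t)$ has probability at most $4/N^2$, so the second-moment bounds in Proposition 3 change only by constants. Applying (4) to the ideal summands on the event that the coupling fails adds a bias $\lesssim b^2L^4\sqrt{b\beta}$. Hence (3) holds with $\omega+\sqrt{b\beta}$ in place of $\omega$, where $T$ counts the batches used.

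### 4.4 Reconstruction under a Partially Private Discriminator

In P2, the generated features need only spread in the same directions as the real ones.

**Theorem 2.** Let the run be $(L,\omega)$-stable, let $\psi=A\varphi$, and let $T\ge3N^3$. Put $\varsigma=c\,b^2L^9\rho^{-4}\big(\omega+\sqrt{N^3/T}\big)$ for a suitable absolute constant $c$.

**(a)** Let $b\ge2$, $\kappa\ge1$ and $\lambda=\rho^2/L^2$. Suppose that

$$\frac1N\sum_i(\varphi_i-\mu)(\varphi_i-\mu)^\top\preceq\kappa\Sigma+\lambda I,\qquad\Sigma\preceq\kappa\Sigma_X+\lambda I.\tag{8}$$

Then Attack 2(a) satisfies $\mathbb E\,\mathrm{err}\le3\kappa\sqrt\rho\,\|A\|_F+\varsigma$.

**(b)** For every $b\ge1$, Attack 2(b) satisfies

$$\mathbb E\,\mathrm{err}\le\|A\|_F\Big(\|\mu-\mu_X\|+\frac{\rho+\|\Sigma-\Sigma_X\|}{2\sqrt\rho}\Big)+\varsigma.$$

*Proof.* We first show that $\hat S$ estimates $S=F^\top[\varphi_i]/\sqrt N$. Condition on the history before iteration $t-1$, and put $j=i_{t-1}$. Given everything before iteration $t+1$, the event $i_{t+1}=j$ has probability $1/N$. The summand of $\hat S$ therefore has the same mean as $\sqrt N\,o'_tv_{i_t}\mathbf e_j^\top$.

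Expand the update of iteration $t$ as in Proposition 3. This writes $o'_t$ as the sum of three terms: $\langle\varphi_j,\varphi_{i_t}\rangle$, a term independent of $i_t$ given $j$, and an error of root mean square at most $3bL\omega$. The first contributes $S$ to the mean, and the second contributes zero. By (4), the third contributes at most $3bL\omega$.

The summand has second moment at most $16b^2L^4N^3$, and different summands use disjoint triples of iterations. By martingale orthogonality,

$$\mathbb E\|\hat S-S\|_F\lesssim bL^2\big(\omega+\sqrt{N^3/T}\big).$$

Thus $\hat Y$ estimates $Y=F^\top[\varphi_i-\mu]/\sqrt N$, and $\hat\Gamma$ estimates $\Gamma=F^\top F$. The bounds of Proposition 3 for $\hat m,\hat u,\hat C$ need only the first index, so they also hold for $b=1$. We have $\|C\|_F\le L^3$ and $\|Y\|_F,\|\hat Y\|_F\le2L^2$. By the resolvent identity, using estimates in either variant costs at most $\varsigma$ in expectation. We may now assume that the moments are exact.

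(a) The matrix $B=C(H+\rho^2I)^{-1}$ minimizes

$$\mathcal L(B)=\|(BF^\top-A)\Sigma^{1/2}\|_F^2+\rho^2\|B\|_F^2.$$

Compare it with $B_0=AF(\Gamma+\rho I)^{-1}$. We have

$$B_0F^\top-A=-\rho A(\Sigma_X+\rho I)^{-1},\qquad\|F(\Gamma+\rho I)^{-1}\|\le\frac1{2\sqrt\rho}.$$

The second inequality of (8) then gives

$$\mathcal L(B)\le\mathcal L(B_0)\le(\kappa\rho/4+\lambda+\rho/4)\|A\|_F^2\le\tfrac32\kappa\rho\|A\|_F^2.$$

The error of label $i$ is $(BF^\top-A)(\varphi_i-\mu)$. By the first inequality of (8),

$$\mathrm{err}^2\le\kappa\mathcal L(B)+2\lambda\big(L^2\|B\|_F^2+\|A\|_F^2\big)\le(\kappa+2)\mathcal L(B)+2\rho\|A\|_F^2\le7\kappa^2\rho\|A\|_F^2.$$

(b) Since $C=A\Sigma F$ and $\Sigma_XF=F\Gamma$,

$$C(\Gamma+\rho I)^{-1}-AF=A(\Sigma-\Sigma_X-\rho I)F(\Gamma+\rho I)^{-1}.$$

Bound $\|F(\Gamma+\rho I)^{-1}\|$ as in (a), and add the error $\|A(\mu-\mu_X)\|$ of the mean. ∎

**Remarks.** By (7), part (b) extends Corollary 1 to P2 with $b=1$, the case analyzed in [1], using $T\ge QN^3$ iterations.

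Part (a) can apply from the first iteration. Let $\varphi$ be analytic on $\mathbb R^d$ and independent of the data. Let $p$ and $q$ have densities, and let $N>P$. An affine function of $\varphi$ that vanishes on a set of positive measure vanishes everywhere. Each new record therefore almost surely enlarges the affine hull of the $\varphi_i$, until it equals the affine hull of the generated features.

In this case (8) holds with $\lambda=0$ and some finite $\kappa$. Every record with $g(x_i)\ne0$ is then recovered to any desired accuracy as $\omega\to0$ and $T\to\infty$, however poor the generator is. The cost is polynomial in $\kappa$, which may be large.

## 5 Hardness without the Extra Score

We now show that Corollary 1 cannot be extended to the view P1.

Let records and latents be independent and uniform on the set of points whose coordinates all have absolute value in $[1/2,1]$. The generator is $G(z)=z+\vartheta$, trained at rate $\alpha$ from $\vartheta_0=0$. Thus $q=p$.

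For each sign pattern $s\in\{\pm1\}^d$, draw an independent secret vector $n_s\sim\mathcal N(0,I_{d+1})$. This table is not trained. The discriminator is

$$f_\theta(x)=\frac{\big\langle n_{\operatorname{sign}(Wx+w)},\,(Wx+w,\,1)\big\rangle}{8(d+1)},\qquad\theta=(W,w),\quad\theta_0=(I,0).$$

**Theorem 3.** There is a polynomial $K_0=K_0(d,b)$ such that the following hold whenever $\alpha T\le1/K_0$.

**(a)** With probability at least $1-2^{1-d}$ over the table, the run is $(2\sqrt{d+1},\,K_0\alpha T)$-stable for the label (2), and $\|g(x_i)\|\ge1/K_0$ for every record.

**(b)** Fix $i$. Any algorithm given the view P1 outputs a point at distance less than $1/2$ from $x_i$ with probability at most

$$K_0\sqrt T/N+(bT+N+1)^2\,2^{-d}.$$

*Proof.* Below, $K$ denotes polynomials in $d$ and $b$ that may change from line to line. We choose $K_0$ last.

(a) Call the table *good* if every $n_s$ has norm at most $4\sqrt{d+1}$ and its first $d$ coordinates have norm at least $\sqrt d/8$. By Gaussian tail bounds, each condition fails for a given $s$ with probability at most $4^{-d}$. The table is therefore good with probability at least $1-2^{1-d}$.

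Consider the region where $\|\theta-\theta_0\|\le1/(16\sqrt{d+1})$ and $\|\vartheta\|\le1/4$. There, $\operatorname{sign}(Wx+w)$ equals the sign pattern of the underlying record or latent. For a good table we have $\|\nabla_\theta f\|,\|\nabla_xf\|\le1$ and $\|\psi_\theta\|\le2$, and $\Phi$ is $K$-Lipschitz for each sign pattern.

Each iteration moves $\theta$ and $\vartheta$ by at most $2\alpha$, so the run stays in this region. Proposition 1 gives stability. The lower bound on $\|g\|$ follows from $|f_{\theta_0}|\le1$ and the second condition on the table.

(b) *An ideal process.* Give every record and every fake its own independent Gaussian vector. Project the records' vectors onto the ball of radius $4\sqrt{d+1}$. Let $n=(n_1,\dots,n_b)$ be the vectors of the current fakes. Multiply $\xi_t$ by a smooth cutoff that equals $1$ when all $\|n_l\|\le4\sqrt{d+1}$, vanishes when some $\|n_l\|\ge8\sqrt{d+1}$, and has its first two derivatives bounded by $K$. Clip generator steps to norm $\alpha$.

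The two processes can be coupled to agree unless the table is bad or two of the $bT+N$ sign patterns coincide. This has probability at most $\big(2+\binom{bT+N}{2}\big)2^{-d}$.

Let $M_\theta$ be the matrix with $M_\theta\bar x=(Wx+w,1)$. The values opened in iteration $t$ are functions of the fakes and of

$$y_t=(M_{\theta_{t+1}}^\top n_l)_{l\le b}.$$

We give the attacker $y_t$. Fix the indices, the latents, and the records with their vectors. Compare this run with a primed run in which record $i$ and its vector are replaced by independent copies.

*One iteration.* Condition both runs on the same $y_0,\dots,y_{t-1}$, so that they have the same fakes. Assume inductively that this history determines $\theta_t$ and $\theta'_t$. Let $a_t,a'_t$ be the parts of the step (1) due to real records, and put

$$\beta_t=\|\theta_t-\theta'_t\|+\|a_t-a'_t\|.$$

In the two runs, $y_t$ equals $\Psi(n)$ and $\Psi'(n)$ respectively, with $n$ standard Gaussian. Each of these maps is a linear map within $K\alpha T$ of the identity, plus $\alpha$ times a smooth, compactly supported map. Both fix $0$. For large $K_0$, their Jacobians are everywhere within $1/6$ of $I$. They are therefore diffeomorphisms, so $y_t$ determines the next parameters and the induction continues.

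The second derivatives of both maps are bounded by $K$, and $\|D\Psi-D\Psi'\|\le K\beta_t$ everywhere. Write $\Psi'^{-1}(\Psi(n))=n+h(n)$. Then

$$Dh(n)=D\Psi'(n+h)^{-1}\big(D\Psi(n)-D\Psi'(n+h)\big),$$

and we obtain

$$\|h(n)\|\le K\beta_t\|n\|,\qquad\|Dh(n)\|\le\tfrac25,\qquad\|Dh(n)\|_F\le K\beta_t(1+\|n\|).$$

By a change of variables, the Kullback–Leibler divergence between the two laws of $y_t$ is

$$\mathbb E\big[\langle n,h\rangle+\tfrac12\|h\|^2-\log\det(I+Dh)\big]\le\mathbb E\big[\tfrac12\|h\|^2+\|Dh\|_F^2\big]\le K\beta_t^2.$$

The first inequality uses Gaussian integration by parts, $\mathbb E\langle n,h\rangle=\mathbb E\operatorname{tr}Dh$, and the power series of $\log\det$.

*All iterations.* Given the same $y_t$, the runs have fake vectors $n$ and $n+h(n)$. Both cutoffs vanish unless $\|n\|\le K$. The fake parts of the two steps therefore differ by at most $K\alpha\beta_t$.

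Let $\ell_t$ count the occurrences of $i$ in $I_t$, and put $\ell=\sum_t\ell_t$. Then $\|a_t-a'_t\|\le K\alpha\|\theta_t-\theta'_t\|+2\alpha\ell_t$. Hence

$$\beta_0\le2\alpha\ell_0,\qquad\beta_{t+1}\le(1+K\alpha)\beta_t+2\alpha\ell_{t+1}.$$

For large $K_0$, this gives $\beta_t\le6\alpha\ell$. By the chain rule and Pinsker's inequality, the transcripts are within total variation distance $K\sqrt T\,\alpha\ell$. Since $\mathbb E\ell=bT/N$ and $\alpha T\le1$, the average distance is at most $K\sqrt T/N$.

A point at distance less than $1/2$ from $x_i$ reveals its sign pattern. The primed transcript is independent of $x_i$, so it allows this with probability at most $2^{-d}$. Adding the three error terms proves (b). ∎

**Remarks.** Fix $b\ge2$, $\epsilon<1/2$ and $\delta$, and let $d\to\infty$. Take $Q$ from Corollary 1, let $N$ be a sufficiently large polynomial in $d$, and put $T=\lceil QN\log2N\rceil$ and $\alpha=1/(K_0QT)$. In this run P1⁺ reveals all but a fraction $\delta$ of the records, with probability $1-\delta-o(1)$. In the same run P1 reveals an expected fraction $o(1)$, even to an unbounded attacker. The two views differ by one number per iteration.

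## 6 Conclusion

Hardness of learning the private layers does not imply reconstruction hardness. In a stable run that scores a fake on both sides of each update, a passive server recovers the records with an error governed by the quality of the generator. Protocol P2 always opens these scores. Protocol P1 does not, and Theorem 3 shows that this difference can decide whether the data stay hidden.

**Limitations.** Our results are asymptotic, the polynomials are large, and we report no experiments. We do not claim an attack at the learning rates and fixed-point precision implemented in [1]. The attacks need visible batch indices, and they need a fake that is used in both the discriminator and generator steps. For convolutional first layers, the guarantee is relative to an affine decoder. The discriminator of Theorem 3 contains an exponentially large table, so that theorem does not certify P1 for practical networks.

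**Future work.** It remains open whether oblivious batch selection prevents attacks of this generality, and whether stability can be weakened to allow large changes in the features.
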